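\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Vc}{V^{\mathrm{com}}}
\newcommand{\Vp}{V^{\mathrm{priv}}}
\newcommand{\Vf}{V^{\mathrm{full}}}

\title{The Power and the Limits of Private Filters\\
in Two-Sender Cheap Talk with Binary Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arieli, Geffner and Tennenholtz compute the best way to garble the information of two equally informed senders who advise a receiver on a binary action. We study how far their optimum can be improved by giving the senders different signals. If no player is indifferent under the prior and each action is strictly preferred by all players in some state, it can be strictly improved whenever it is below the receiver's full-information utility. We then bound the improvement for two senders with the same utility function. With equal information, such senders never get less than under their worse constant action. With different signals they can fall short of this level by at most $c^2/(4C)$, where $0<c\le C$ are their expected regrets from the two constant actions. For all $c$ and $C$ there is a game in which they fall short by $c^2/(4(C+c))$, so the constant $1/4$ is optimal. Finally, we give a game with four states in which no way of privately informing the senders is optimal for the receiver.
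\end{abstract}

\section{Introduction}

A bank must approve or reject a loan, and it asks two loan officers for advice. The loan is large and risky (\textbf{LR}), small and sound (\textbf{SS}), or small and risky (\textbf{SR}). The bank wants to approve only sound loans. The officers have identical interests: they share a commission on a large loan, while a small one brings them nothing but paperwork. Rejection gives everyone utility $0$. The prior and the utilities from approval are as follows.
\[
\begin{array}{|c||c|c|c|}
\hline
\mbox{Type} & \mbox{Probability} & \mbox{Each officer} & \mbox{Bank}\\
\hline\hline
\mbox{\textbf{LR}} & 1/2 & 1 & -1\\
\hline
\mbox{\textbf{SS}} & 1/20 & -1 & 1\\
\hline
\mbox{\textbf{SR}} & 9/20 & -1 & -1\\
\hline
\end{array}
\]

Suppose first that both officers see the same signal about the loan. Their expected utility is $0$ under either constant action, and it is at least $0$ in every equilibrium, however the signal is designed (Lemma~\ref{lem:common}). The utilities of the bank and of an officer never add up to a positive number, so the bank gets at most $0$. The advice is worthless.

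Now suppose that each officer privately sees a card, which is white or red and carries a number from $1$ to $21$. On \textbf{LR}, both cards are white and carry a uniformly random pair of distinct numbers. On \textbf{SS}, both are white and carry the same uniformly random number. On \textbf{SR}, the number is again common and uniform, but one card, chosen by a fair coin, is red. The officers report their cards. On two white reports, the bank approves exactly when the numbers agree. On one red report, it rejects if the numbers agree and otherwise approves with probability $1/3$. On two red reports, it approves.

If the reports are truthful, the bank always makes its best decision. An officer with a red card knows that the loan is \textbf{SR} and is happy to see it rejected. An officer with a white card puts odds $20:2:9$ on the three types. In units of $1/31$, she gets $-2$ by telling the truth, $1-3=-2$ by changing only her number, $20/3-9=-7/3$ by changing only her color, and $19/3-2/3-9=-10/3$ by changing both. Truthful reporting is therefore an equilibrium. The bank does as well as if it knew the type, and the officers get $-1/20$, which is less than they would get from either constant action.

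Arieli, Geffner and Tennenholtz~\cite{AGT25} call a garbling of the state a \emph{filter}. For binary actions, they compute a receiver-optimal filter for one sender and for two senders, and they observe that three senders need no filter. Their two senders see the same signal. The example shows that this restriction can cost the receiver the entire value of information, even when the senders agree on everything. We ask how far their two-sender optimum can be improved by \emph{private} filters, which may give the senders different signals, and we prove three results.

First, improvement is the rule. Suppose that no player is indifferent under the prior and that each action is strictly preferred by all three players in some state. Then a private filter beats every common filter, unless a common filter already gives the receiver her full-information utility (Theorem~\ref{thm:improve}). Second, for identical senders there is a limit. We prove a lower bound on their equilibrium utility that holds for all private filters, even if the receiver can commit, and we show that its constant is optimal (Theorem~\ref{thm:limit}). Third, the algorithm of~\cite{AGT25} has no exact analogue for private filters, because a receiver-optimal private filter need not exist (Theorem~\ref{thm:noopt}).

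\subsection{Related Literature}

The closest work is~\cite{AGT25}, together with the analysis of two equally informed senders and a mediator on which it builds~\cite{AGT23}. Our Lemma~\ref{lem:common} restates their characterization. That a less informed sender can be more useful goes back to Fischer and Stocken~\cite{FS01} and Ivanov~\cite{Iva10}; Lyu and Suen~\cite{LS22} study the sender's own choice of information. Krishna and Morgan~\cite{KM01} and Battaglini~\cite{Bat02} study two fully informed senders. The obstacle that the receiver cannot tell which of two senders has lied is familiar from this literature, and it underlies our negative results.

Several papers study differently informed senders whose signals are given exogenously. Wolinsky~\cite{Wol02} and Best et al.~\cite{BQSS25} show how a receiver with commitment or a mediator can exploit the division of information among like-minded senders. Kattwinkel et al.~\cite{KNPW26} consider a binary action and two senders with opposite, state-independent preferences, and they view the receiver's rule as a zero-sum game between the senders. We use that view in the proof of Theorem~\ref{thm:limit}. Our senders do not play a zero-sum game, so we need the minimax strategies in both directions, and each sender chooses between them according to her equilibrium message.

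Signals that act as encryptions of the state appear in the work of Watson~\cite{Wat96} and Kr\"ahmer~\cite{Kra21}, where the receiver holds the key. Zhu~\cite{Zhu23} uses signals that are individually uninformative and jointly revealing in mechanism design with several agents. Our Lemma~\ref{lem:lift} is in the same spirit, and it is a direct application of the robust secret sharing of Cramer et al.~\cite{CDFPW08}. Secret sharing alone cannot produce the example above: to push identical senders below both constant actions, each of the two signals must be informative (Proposition~\ref{prop:partial}).

Section~\ref{sec:def} gives the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:improve}, \ref{sec:limit} and~\ref{sec:noopt} prove the three theorems, and Section~\ref{sec:conclusion} describes what remains open.

\section{Basic Definitions}\label{sec:def}

\subsection{Games with Two Senders}

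A \emph{game} has two senders $1,2$, a receiver $r$, a finite set of states $\Omega$ with a full-support prior $p$, and two actions $0,1$. We normalize the utility of action $0$ to zero and write $d_i(\omega)$ for the utility of action $1$ to player $i\in\{1,2,r\}$ in state $\omega$. Let $B=\max_{i,\omega}|d_i(\omega)|$.

An \emph{outcome} is a function $x:\Omega\to[0,1]$ that gives the probability of action $1$ in each state. Its utility to player $i$ is $U_i(x)=\E[d_i x]$. The two constant actions give $0$ and $\mu_i=\E[d_i]$. The receiver gets $\max(0,\mu_r)$ by acting on the prior, and $\Vf=\E[d_r^+]$ if she knows the state. Here $z^+=\max(z,0)$, and similarly $z^-=\max(-z,0)$.

We will sometimes swap the names of the actions. This replaces $d_i$ by $-d_i$ and $x$ by $1-x$, and it subtracts $\mu_i$ from all expected utilities of player $i$.

\subsection{Private Filters and Equilibria}

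A \emph{private filter} is a map $X:\Omega\to\Delta(\{0,1\}^*\times\{0,1\}^*)$. It is \emph{common} if its two components are always equal; these are the filters of~\cite{AGT25}. Given $X$ and a finite message set $M$, play proceeds as follows.
\begin{itemize}
\item \textbf{Phase 1:} Nature draws $\omega\sim p$ and $(t_1,t_2)\sim X(\omega)$. Sender $i$ sees only $t_i$.
\item \textbf{Phase 2:} The senders simultaneously send messages $m_1,m_2\in M$, possibly at random.
\item \textbf{Phase 3:} The receiver, who sees only the messages, plays $1$ with probability $F(m_1,m_2)$.
\end{itemize}

We extend the receiver's rule $F$ bilinearly to distributions over messages. A strategy profile is \emph{sender-stable} if neither sender gains by a unilateral deviation. It is a \emph{Nash equilibrium} if the receiver does not gain by deviating either. Let $\Vc$ and $\Vp$ be the suprema of the receiver's utility over all finite $M$ and all Nash equilibria, under common and private filters respectively. Clearly $\Vc\le\Vp\le\Vf$.

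We also consider a mediator, as in~\cite{AGT23}, who receives the messages, applies $F$, and tells the receiver only the resulting action. The receiver is willing to follow him exactly when $\E[d_rx]\ge0\ge\E[d_r(1-x)]$. A \emph{mediated equilibrium} is thus a sender-stable profile whose outcome satisfies $U_r(x)\ge\max(0,\mu_r)$. There is no mediator unless we say so.

\section{Main Results}\label{sec:results}

Our first result gives simple conditions under which the best common filter can be beaten. It makes no assumption on how the two senders' utilities are related outside two states.

\begin{theorem}\label{thm:improve}
Suppose that $\mu_1,\mu_2,\mu_r\neq0$ and that, for each action, there is a state in which all three players strictly prefer it. If $\Vc<\Vf$, then $\Vp>\Vc$.
\end{theorem}

Next, suppose that the senders are \emph{identical}, meaning that $d_1=d_2=d$. Write $U$ and $\mu$ for the common values of $U_i$ and $\mu_i$. The senders' expected regrets from the constant actions $0$ and $1$ are $\E[d^+]$ and $\E[d^-]$. Let $c$ be the smaller of these and $C$ the larger. Define
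\[
\loss(x)=\min(0,\mu)-U(x),
\]
the amount by which the senders fall short of their worse constant action. None of $c$, $C$ and $\loss$ depends on the names of the actions.

For identical senders, Lemma~\ref{lem:common} below gives $\Vc=\max\{U_r(x):\loss(x)\le0\}$. A private filter can therefore help the receiver only by relaxing this one constraint. The next theorem says how far it can be relaxed.

\begin{theorem}\label{thm:limit}
Let $0<c\le C$.
\begin{itemize}
\item[(a)] In every game with identical senders and regrets $c$ and $C$, under every private filter, the outcome $x$ of every sender-stable profile satisfies
\[
\loss(x)\le\frac{c^2}{4C}.
\]
\item[(b)] There is a three-state game with identical senders and regrets $c$ and $C$ in which $\Vc=\max(0,\mu_r)<\Vf$, while some private filter gives the receiver $\Vf$ in a Nash equilibrium whose outcome satisfies
\[
\loss(x)=\frac{c^2}{4(C+c)}.
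\]
If $c=C$, there is also such a game for every prescribed loss in $(0,c/6)$.
\end{itemize}
\end{theorem}

The two displayed quantities differ by the factor $1+c/C$, which is at most $2$ and tends to $1$ as $c/C\to0$. Hence the constant $1/4$ in (a) cannot be lowered. Part (a) makes no use of the receiver's incentives, so it also holds when she can commit or use a mediator. A mediator makes a difference when the conflict is total.

\begin{corollary}\label{cor:zerosum}
Suppose that $d_1=d_2=-d_r$ and $c>0$, and call $U_r(x)-\max(0,\mu_r)$ the receiver's gain. The gain is zero in every mediated equilibrium under a common filter, and in every Nash equilibrium under a private filter. Its supremum over mediated equilibria under private filters lies between $c^2/(4(C+c))$ and $c^2/(4C)$, and is at least $c/6$ if $c=C$.
\end{corollary}

For instance, suppose that the receiver must guess a fair bit and both senders want her to be wrong. With only a mediator or only a private filter, she is right with probability $1/2$. With both, the supremum of her success probability lies between $7/12$ and $5/8$.

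A positive loss requires an intermediate amount of information.

\begin{proposition}\label{prop:partial}
Let the senders be identical. Suppose that one sender's signal is independent of the state, or that each sender's signal determines the sign of $d(\omega)$. Then the outcome $x$ of every sender-stable profile satisfies $\loss(x)\le0$.
\end{proposition}

Finally, $\Vc$ is always attained by a filter with one-bit signals. Nothing similar holds for $\Vp$.

\begin{theorem}\label{thm:noopt}
There is a game with four states and non-identical senders in which $\Vp=\Vf$, but no sender-stable profile under any private filter gives the receiver $\Vf$, even if $M$ is allowed to be countably infinite. In this game, signals of $\Theta(\log(1/\delta))$ bits are necessary and sufficient for a Nash equilibrium that gives her at least $\Vf-\delta$, as $\delta\to0$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:improve}}\label{sec:improve}

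We first describe the best common filter. We then give a general way to build private filters, which is used in all three theorems, and apply it to a perturbation of the common optimum.

\subsection{Common Filters}

Call an outcome $x$ \emph{basic} if it satisfies at least one of the following conditions:
\begin{itemize}
\item[(B1)] $U_1(x)\ge0$ and $U_2(x)\ge0$.
\item[(B2)] $U_1(x)\ge\mu_1$ and $U_2(x)\ge\mu_2$.
\item[(B3)] $U_1(x)\ge\max(0,\mu_1)$.
\item[(B4)] $U_2(x)\ge\max(0,\mu_2)$.
\end{itemize}

\begin{lemma}[after \cite{AGT23,AGT25}]\label{lem:common}
Under a common filter, the outcome of every sender-stable profile is an average of basic outcomes. Moreover, $\Vc$ is the maximum of $U_r$ over basic outcomes.
\end{lemma}

In (B1) and (B2), each sender can veto one of the actions. In (B3) and (B4), one sender decides alone. For identical senders, an outcome is basic exactly when its loss is at most $0$. We include a proof for completeness.

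\begin{proof}
For each signal $t$ of positive probability, let $e_i(t)=\E[d_i\mid t]$ and let $y(t)$ be the probability of action $1$ given $t$. Suppose that $e_1(t)>0>e_2(t')$, and consider the probability of action $1$ when sender $1$ behaves as on $t'$ and sender $2$ as on $t$. It is at most $y(t)$, since sender $1$ does not deviate on $t$, and at least $y(t')$, since sender $2$ does not deviate on $t'$. Hence $y(t)\ge y(t')$.

The outcome is $\int_0^1x_\lambda\,d\lambda$, where $x_\lambda(\omega)=\Pr[y(t)>\lambda\mid\omega]$. If $U_1(x_\lambda)<\mu_1$, some $t$ has $y(t)\le\lambda$ and $e_1(t)>0$. If $U_2(x_\lambda)<0$, some $t'$ has $y(t')>\lambda$ and $e_2(t')<0$. These cannot both happen, so $U_1(x_\lambda)\ge\mu_1$ or $U_2(x_\lambda)\ge0$. By symmetry, $U_2(x_\lambda)\ge\mu_2$ or $U_1(x_\lambda)\ge0$. The four combinations are (B1)--(B4).

Now let $x$ maximize $U_r$ over the compact set of basic outcomes. By the above, $\Vc\le U_r(x)$. Both constant actions are basic, so $U_r(x)\ge\max(0,\mu_r)$. Let a common filter draw an action according to $x$ and show it to both senders, who report it. Under (B1) the receiver plays $1$ exactly when both report $1$, under (B2) she plays $0$ exactly when both report $0$, and under (B3) or (B4) she follows sender $1$ or sender $2$. In each case, the condition says that truthful reporting is optimal for the senders. This is a Nash equilibrium with outcome $x$.
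\end{proof}

\subsection{From Plans to Equilibria}

A \emph{plan} consists of finite sets of \emph{labels} $L_1,L_2$, a random tuple $(\omega,\ell_1,\ell_2,a)\in\Omega\times L_1\times L_2\times\{0,1\}$ with $\omega\sim p$, and a \emph{default rule} $f:L_1\times L_2\to[0,1]$. The intention is that sender $i$ learns only $\ell_i$, that $a$ is played if nobody lies, and that after a lie the receiver applies $f$ to the reported labels. For $\ell,\ell'\in L_1$, let
\[
G_1(\ell)=\E\big[d_1(\omega)\,a\,\one_{\ell_1=\ell}\big],\qquad
D_1(\ell,\ell')=\E\big[d_1(\omega)\,f(\ell',\ell_2)\,\one_{\ell_1=\ell}\big].
\]
Define $G_2$ and $D_2$ symmetrically, with $f(\ell_1,\ell')$ in place of $f(\ell',\ell_2)$.

A label $\ell$ of sender $i$ is \emph{strict} if $G_i(\ell)>D_i(\ell,\ell')$ for all $\ell'\in L_i$, including $\ell'=\ell$. It is \emph{satisfied} if, whenever $\ell_i=\ell$, the action $a$ is optimal for sender $i$ in the realized state. The plan is \emph{safe} if every label is strict or satisfied. It is \emph{obedient} if $a$ is optimal for the receiver conditional on each value of $(\ell_1,\ell_2,a)$ that has positive probability.

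\begin{lemma}\label{lem:lift}
For every safe plan, there are a private filter and a sender-stable profile with outcome $x(\omega)=\Pr[a=1\mid\omega]$. If the plan is obedient, the profile is a Nash equilibrium. Sender $i$ needs $|L_i|q^3$ signals, where $q$ is any prime such that $q\ge\max(5,2|L_1||L_2|)$ and all inequalities of the strict labels hold with margin at least $2B/q$.
\end{lemma}

The filter splits $(\ell_1,\ell_2,a)$ into two shares, using the manipulation detection code of~\cite{CDFPW08}. The receiver then detects a lie with high probability, although she does not learn who lied.

\begin{proof}
Identify the triples $(\ell_1,\ell_2,a)$ with distinct elements $\kappa$ of the field $\mathbb{F}_q$. Given $\omega$, the filter draws $\kappa$ according to the plan. It then draws $\xi\in\mathbb{F}_q$ and $y_1\in\mathbb{F}_q^3$ uniformly and independently, and sets
\[
y_2=(\kappa,\ \xi,\ \xi^3+\kappa\xi)-y_1.
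\]
Sender $i$ receives $(\ell_i,y_i)$ and reports it. Each $y_i$ is uniform and independent of $(\omega,\kappa,\xi)$.

The receiver reads any message of sender $i$ outside $L_i\times\mathbb{F}_q^3$ as a fixed element of that set. Reports $(\ell_1',y_1')$ and $(\ell_2',y_2')$ \emph{pass} if $y_1'+y_2'$ has the form $(\kappa',\xi',(\xi')^3+\kappa'\xi')$, where $\kappa'$ stands for $(\ell_1',\ell_2',a')$ for some $a'$. In that case the receiver plays $a'$. Otherwise she plays $1$ with probability $f(\ell_1',\ell_2')$. Truthful reports pass and lead to $a$.

A sender with a satisfied label cannot gain by lying. Suppose that sender $i$ has a signal $(\ell,y)$ with $\ell$ strict, and sends a different message $(\ell',y+e)$, where $e=(e_1,e_2,e_3)$. If $e=0$, then $\ell'\ne\ell$ and the reports do not pass. If $e\ne0$, they pass only if
\[
3e_2\xi^2+(3e_2^2+e_1)\xi+e_2^3+(\kappa+e_1)e_2-e_3=0.
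\]
The left side is a nonzero polynomial in $\xi$: it has degree $2$ if $e_2\ne0$, and equals $e_1\xi-e_3$ otherwise. Thus, given $(\omega,\kappa,y)$, the reports pass with probability at most $2/q$. Conditional on her signal, the sender gets at most $D_i(\ell,\ell')/\Pr[\ell_i=\ell]+2B/q$ from the lie, and $G_i(\ell)/\Pr[\ell_i=\ell]$ from the truth. By the choice of $q$, the lie is not profitable.

Under truthful reporting, the receiver learns $\kappa$ together with $(\xi,y_1)$, which is independent of $(\omega,\kappa)$. Her posterior is therefore the posterior given $\kappa$, and obedience makes her rule a best response.
\end{proof}

\subsection{Improving the Common Optimum}

Assume the hypotheses of Theorem~\ref{thm:improve} and that $\Vc<\Vf$. We claim that, after renaming actions and senders, there is a basic outcome $x$ with $U_r(x)=\Vc>\mu_r$ that falls under one of two cases:
\begin{itemize}
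\item \textbf{Case 1:} $U_1(x)\ge0$ and $U_2(x)\ge0$.
\item \textbf{Case 2:} $U_1(x)\ge0>\mu_1$.
\end{itemize}
If $\Vc=\max(0,\mu_r)$, name the actions so that $\mu_r<0$ and take $x\equiv0$. Otherwise $\Vc>\mu_r$ under both namings, and we take any maximizer from Lemma~\ref{lem:common}. Swapping the actions exchanges (B1) and (B2), preserves (B3), and changes the sign of $\mu_1$. Swapping the senders exchanges (B3) and (B4). The claim follows.

Let $\omega_0$ be a state in which everyone strictly prefers $0$. Put $g_i=-d_i(\omega_0)>0$ and $g=\min(g_1,g_2)$. Lowering $x(\omega_0)$ raises all three utilities and keeps $x$ basic, so $x(\omega_0)=0$ by optimality. Choose $\epsilon>0$ such that
\[
3\epsilon\le p(\omega_0),\qquad 3\epsilon B\le U_r(x)-\mu_r,\qquad\mbox{and, in Case 2,}\quad 4\epsilon B<|\mu_1|.
\]
Set $\theta=\epsilon g/(4B)$ and $\eta=\theta\epsilon g/(2B)$, both of which lie in $(0,\epsilon)$, and let
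\[
x'=(1-\eta)x+\eta\one_{d_r>0}.
\]
Then $x'(\omega_0)=0$ and $U_r(x')=(1-\eta)\Vc+\eta\Vf>\Vc$. By Lemma~\ref{lem:lift}, it suffices to find a safe and obedient plan with outcome $x'$. We will use that $|U_i(x')-U_i(x)|\le\eta B=\theta\epsilon g/2$ and $\theta B-\epsilon g=-3\epsilon g/4$. These give, for each sender $i$,
\begin{equation}\label{eq:slack}
U_i(x)\ge0\quad\Longrightarrow\quad U_i(x')>\max(-\theta\epsilon g_i,\ \theta B-\epsilon g_i).
\end{equation}

The plan occasionally tells one sender, and not the other, that the state is $\omega_0$. This is done by a new label $\star$, which plays the role of the red card. A sender without this label fears that the other sender has it, and that a lie will then bring about the wrong action.

Let $K=\{0\}$ in Case 1 and $K=\{0,1\}$ in Case 2. Let $L_1=K\cup\{\star\}$ and $L_2=\{0,\star\}$. Draw $a$ according to $x'$. Ordinarily, the labels are $(0,0)$ in Case 1 and $(a,0)$ in Case 2. As an exception, each of the pairs $(\star,0)$ and $(k,\star)$, for $k\in K$, is used on an event of probability $\epsilon$ inside $\{\omega=\omega_0\}$. The default rule is
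\[
f(k,0)=k,\qquad f(k,\star)=\max(k,\theta),\qquad f(\star,0)=\theta,\qquad f(\star,\star)=1\qquad(k\in K).
\]

\paragraph{Safety.} The label $\star$ is satisfied for both senders, since it implies $\omega=\omega_0$ and $a=0$. We check that the other labels are strict. Let $z_i=\E[d_i\one_{\ell_1=\ell_2=0}]$, so that $|z_i|\le B$. In Case 1, for both senders,
\[
G_i(0)=U_i(x'),\qquad D_i(0,0)=-\theta\epsilon g_i,\qquad D_i(0,\star)=\theta z_i-\epsilon g_i,
\]
and strictness follows from~\eqref{eq:slack}. In Case 2, the values are as follows.
\[
\begin{array}{|c||c|c|c|c|}
\hline
(i,\ell) & G_i(\ell) & D_i(\ell,0) & D_i(\ell,1) & D_i(\ell,\star)\\
\hline\hline
(1,1) & U_1(x') & -\theta\epsilon g_1 & U_1(x')-\epsilon g_1 & \theta U_1(x')-\epsilon g_1\\
\hline
(1,0) & 0 & -\theta\epsilon g_1 & z_1-\epsilon g_1 & \theta z_1-\epsilon g_1\\
\hline
(2,0) & U_2(x') & U_2(x')-\theta\epsilon g_2 & \mbox{n/a} & U_2(x')+\theta z_2-\epsilon g_2\\
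\hline
\end{array}
\]
The first row is strict by~\eqref{eq:slack}. The second is strict because
\[
z_1=\mu_1-U_1(x')+3\epsilon g_1\le\mu_1+4\epsilon B<0.
\]
The third is strict because $\theta z_2\le\epsilon g/4<\epsilon g_2$.

\paragraph{Obedience.} If some label is $\star$, the state is $\omega_0$ and $a=0$ is optimal. In both cases, only two values of $(\ell_1,\ell_2,a)$ remain, one for each action. The event with $a=1$ contributes $U_r(x')>0$ to $\E[d_r]$. The event with $a=0$ and no label $\star$ contributes
\[
\mu_r-U_r(x')+(|K|+1)\epsilon g_r\le\mu_r-U_r(x)+3\epsilon B\le0.
\]
The plan is therefore obedient, which proves Theorem~\ref{thm:improve}.\qed

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

Throughout this section the senders are identical. Let $P=\E[d^+]$ and $N=\E[d^-]$, so that $\mu=P-N$ and $\{P,N\}=\{c,C\}$.

\subsection{A Lower Bound on the Senders' Utility}

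Fix a private filter and a sender-stable profile with rule $F$ and outcome $x$. We construct one deviation for each sender from $F$ alone. Neither deviation needs to be good by itself. We show that their average keeps the probability of action $1$ in a short interval, whatever the state and the signals are.

Let $v_i$ be the value of the zero-sum game with matrix $F$ in which sender $i$ maximizes and the other sender minimizes. By the minimax theorem, there are $\alpha_1^+,\alpha_1^-,\alpha_2^+,\alpha_2^-\in\Delta(M)$ such that, for all messages $m$,
\begin{equation}\label{eq:minimax}
F(m,\alpha_2^-)\le v_1\le F(\alpha_1^+,m),\qquad
F(\alpha_1^-,m)\le v_2\le F(m,\alpha_2^+).
\end{equation}
Swapping the actions replaces $F$ by $1-F$ and $(v_1,v_2)$ by $(1-v_2,1-v_1)$. We may thus assume that $v_1+v_2\le1$. Put $v=(v_1+v_2)/2$, and define
\[
\tau_1(m_1)=v_1-F(m_1,\alpha_2^-)\in[0,v_1],\qquad
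\tau_2(m_2)=v_2-F(\alpha_1^-,m_2)\in[0,v_2].
\]

Sender $i$ deviates as follows. She draws her prescribed message $m_i$ but does not send it. With probability $\tau_i(m_i)$ she sends a fresh sample from $\alpha_i^+$, and otherwise a fresh sample from $\alpha_i^-$. Let $H_i(m_1,m_2)$ be the probability of action $1$ when only sender $i$ deviates and the prescribed messages are $m_1,m_2$.

\begin{lemma}\label{lem:interval}
For all $m_1,m_2$, we have $v^2\le\frac12\big(H_1(m_1,m_2)+H_2(m_1,m_2)\big)\le v$.
\end{lemma}

\begin{proof}
Write $\tau_i=\tau_i(m_i)$. By definition,
\begin{align*}
H_1&=(1-\tau_1)(v_2-\tau_2)+\tau_1F(\alpha_1^+,m_2),\\
H_2&=(1-\tau_2)(v_1-\tau_1)+\tau_2F(m_1,\alpha_2^+).
\end{align*}
Since $F\le1$, we get $H_1+H_2\le(v_2-\tau_2+\tau_1)+(v_1-\tau_1+\tau_2)=2v$. In the other direction, \eqref{eq:minimax} gives
\[
H_1+H_2\ge(1-\tau_1)(v_2-\tau_2)+\tau_1v_1+(1-\tau_2)(v_1-\tau_1)+\tau_2v_2.
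\]
The right side is affine in each $\tau_i$ separately, so its minimum over $[0,v_1]\times[0,v_2]$ is attained at a corner. Its values at the corners are
\[
v_1+v_2,\qquad v_1^2+(1-v_1)v_2,\qquad v_2^2+(1-v_2)v_1,\qquad v_1^2+v_2^2.
\]
Since $v_1+v_2\le1$, each of them is at least $v_1^2+v_2^2\ge2v^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(a)]
Neither deviation is profitable, so $U(x)\ge\E[d(\omega)H_i(m_1,m_2)]$ for $i=1,2$. Averaging the two inequalities and applying Lemma~\ref{lem:interval} gives
\[
U(x)\ge Pv^2-Nv.
\]
If $P\ge N$, then $\loss(x)=-U(x)\le Nv-Pv^2\le N^2/(4P)$. If $P<N$, put $w=1-v$. Then
\[
\loss(x)\le P-N+Nv-Pv^2=Pw-w(N-Pv)\le Pw-Nw^2\le\frac{P^2}{4N},
\]
where we used $N-Pv\ge Nw$. In both cases the bound is $c^2/(4C)$.
\end{proof}

The same minimax strategies show that the two extreme kinds of information produce no loss.

\begin{proof}[Proof of Proposition~\ref{prop:partial}]
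Suppose that one sender's signal is independent of the state. By sending a fixed message, the other sender makes the action independent of the state, and so gets at least $\min(0,\mu)$. Now suppose that both know the sign of $d$. Sender $i$ can use $\alpha_i^+$ when $d>0$ and $\alpha_i^-$ otherwise. By~\eqref{eq:minimax}, $U(x)\ge Pv_1-Nv_2$ and $U(x)\ge Pv_2-Nv_1$. Averaging gives $U(x)\ge v\mu\ge\min(0,\mu)$.
\end{proof}

\subsection{Games with a Nearly Maximal Loss}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(b)]
Let $b\in(0,c)$ be the desired loss. Take the game from the introduction, with prior $(C,\ b,\ c-b)/(C+c)$ on (\textbf{LR}, \textbf{SS}, \textbf{SR}) and with all utilities multiplied by $C+c$. Call $\E[|d|\one_Y]$ the \emph{weight} of an event $Y$. The three types have weights $C$, $b$ and $c-b$, so $P=C$, $N=c$ and $\mu\ge0$.

Every basic outcome has $U(x)\ge0$. Since $d_r\le-d$, Lemma~\ref{lem:common} gives $\Vc=0=\max(0,\mu_r)$. In both plans below, $a=1$ exactly on \textbf{SS}. They are therefore obedient, they give the receiver $\Vf=b$, and their loss is $b$. Both use the labels $\{0,\star\}$ and a default rule of the form
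\begin{equation}\label{eq:default}
f(0,0)=0,\qquad f(0,\star)=f(\star,0)=\theta,\qquad f(\star,\star)=1.
\end{equation}
They are symmetric, so we omit the index of the sender. By Lemma~\ref{lem:lift}, it remains to check safety.

\medskip\noindent\textbf{First plan:} $b=c^2/(4(C+c))$. The labels are $(0,0)$ on \textbf{LR} and \textbf{SS}. On \textbf{SR}, they are $(0,\star)$ or $(\star,0)$ with equal probability. The label $\star$ is satisfied. For the label $0$,
\[
G(0)=-b,\qquad D(0,0)=-\theta\,\frac{c-b}{2},\qquad D(0,\star)=\theta(C-b)-\frac{c-b}{2}.
\]
This label is strict exactly when
\[
\frac{2b}{c-b}<\theta<\frac{c-3b}{2(C-b)}.
\]
The left endpoint is below $1$ because $b\le c/8$. The interval is nonempty exactly when $4b(C-b)<(c-b)(c-3b)$, that is, when $4b(C+c)<c^2+7b^2$. This holds by the choice of $b$, so a suitable $\theta\in(0,1)$ exists.

\medskip\noindent\textbf{Second plan:} $C=c$ and $0<b<c/6$. Take $\theta=1/4$. The labels are $(0,0)$ on \textbf{LR}. Split \textbf{SS} equally between $(0,\star)$ and $(\star,0)$. Split \textbf{SR} so that it gives weight $c/3-b/2$ to each of these two pairs and weight $c/3$ to $(\star,\star)$. Each pair other than $(0,0)$ then has total weight $c/3$. Hence $G(0)=G(\star)=-b/2>-c/12$, while
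\[
D(0,0)=D(\star,0)=-\frac{c}{12},\qquad D(0,\star)=\frac c4-\frac c3=-\frac c{12},\qquad D(\star,\star)=-\frac{5c}{12}.
\]
Both labels are strict.
\end{proof}

\subsection{Zero-Sum Games}

\begin{proof}[Proof of Corollary~\ref{cor:zerosum}]
Since $d_r=-d$, the receiver's gain equals $\loss(x)$, and it is nonnegative in every Nash or mediated equilibrium. Lemma~\ref{lem:common} gives the claim on common filters, and Theorem~\ref{thm:limit}(a) gives the upper bound.

For the lower bounds, name the actions so that $P=C$. Give every state with $d\ge0$ the type \textbf{LR}. Give a state with $d<0$ the type \textbf{SS} with probability $b/c$, and the type \textbf{SR} otherwise. The types have the same weights as in Section~\ref{sec:tight}, so both plans remain safe. Lemma~\ref{lem:lift} yields a sender-stable profile with gain $b>0$, and such a profile is a mediated equilibrium.

Finally, consider a Nash equilibrium under a private filter. Let $W(m_1,m_2)$ be the expectation of $d$ times the indicator that $(m_1,m_2)$ is sent. The receiver plays $0$ where $W>0$ and $1$ where $W<0$, so the senders get $\sum\min(W,0)$. If sender $1$ always sends $m$, she gets $\sum W(m_1,m_2)F(m,m_2)$, which is at least as large term by term. All terms must therefore be equal, and $W(m_1,m_2)>0$ implies $F(m,m_2)=0$ for every $m$. The same argument for sender $2$ shows that $W(m_1',m_2')<0$ implies $F(m_1',m)=1$ for every $m$. These conclusions conflict at $(m_1',m_2)$, so $W$ does not take both signs. A constant action is then a best response for the receiver, and her gain is zero.
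\end{proof}

\section{Proof of Theorem~\ref{thm:noopt}}\label{sec:noopt}

We use the following game, in which $\Vf=5/6$.
\[
\begin{array}{|c||c|c|c|c|}
\hline
\mbox{State} & p & d_1 & d_2 & d_r\\
\hline\hline
\omega_1 & 1/6 & 1 & 1 & 1\\
\hline
\omega_2 & 1/6 & 1 & 1 & -1\\
\hline
\omega_3 & 1/3 & -1 & 0 & 1\\
\hline
\omega_4 & 1/3 & 0 & -1 & 1\\
\hline
\end{array}
\]
The theorem follows from the next two lemmas. The first shows that $5/6$ can be approached, and the second that it cannot be reached.

\begin{lemma}\label{lem:approach}
For every $\delta\in(0,1/6)$, there is a private filter with $O(\delta^{-3})$ signals per sender and a Nash equilibrium in which the receiver gets $5/6-\delta$.
\end{lemma}

\begin{proof}
Use the labels $(0,0)$ on $\omega_1$ and $\omega_2$, $(0,\star)$ on $\omega_3$, and $(\star,0)$ on $\omega_4$. Let $a=1$ with probability $6\delta$ on $\omega_2$, and with probability $1$ elsewhere. Use the default rule~\eqref{eq:default} with $\theta=1/2$. A sender with label $\star$ is indifferent between the actions, so this label is satisfied. For both senders,
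\[
G_i(0)=-\tfrac16+\delta,\qquad D_i(0,0)=D_i(0,\star)=-\tfrac16,
\]
so the label $0$ is strict with margin $\delta$.

The triple $(\ell_1,\ell_2,a)=(0,0,1)$ contributes $1/6-\delta>0$ to $\E[d_r]$. Every other triple reveals the state and prescribes the receiver's best action. The plan is thus safe and obedient, and it gives her $5/6-\delta$. Apply Lemma~\ref{lem:lift} with a prime $q\ge2/\delta$ of size $O(1/\delta)$.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that a sender-stable profile, with $M$ finite or countably infinite, gives the receiver $5/6-\delta$. Then $\delta>0$. If one of the senders has at most $n$ possible signals, then $\delta\ge1/(24n+12)$.
\end{lemma}

The reason is that the senders can be deterred only if independently drawn signals from the event $\{\omega_1,\omega_2\}$ almost never lead to action $1$. The correctly paired signals from this event must lead to action $1$ about half of the time.

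\begin{proof}
Write $x_j=x(\omega_j)$, so that
\[
6\delta=(1-x_1)+x_2+2(1-x_3)+2(1-x_4).
\]
Let $\Phi(t_1,t_2)$ be the probability of action $1$ when each sender $i$ behaves as on signal $t_i$, and extend $\Phi$ bilinearly. Let $Q$ be the joint law of the signals given $\{\omega_1,\omega_2\}$, with marginals $\alpha$ and $\beta$. Let $\alpha'$ be the law of $t_1$ given $\omega_4$, and $\beta'$ the law of $t_2$ given $\omega_3$.

Sender $1$ can replace her signal by an independent sample from $\alpha'$, and sender $2$ can replace hers by an independent sample from $\beta$. Since neither deviation is profitable,
\begin{align*}
\tfrac12(x_1+x_2)-x_3&\ge\Phi(\alpha',\beta)-\Phi(\alpha',\beta'),\\
\tfrac12(x_1+x_2)-x_4&\ge\Phi(\alpha,\beta)-\Phi(\alpha',\beta).
\end{align*}
Adding these inequalities and using $\Phi\le1$ and $x_1\le1$, we obtain
\begin{equation}\label{eq:independent}
\Phi(\alpha,\beta)\le x_2+(1-x_3)+(1-x_4)\le6\delta.
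\end{equation}
On the other hand,
\begin{equation}\label{eq:paired}
\sum_{t_1,t_2}Q(t_1,t_2)\Phi(t_1,t_2)=\frac{x_1+x_2}{2}\ge\frac{1-6\delta}{2}.
\end{equation}

We may assume that $\delta<1/6$. By~\eqref{eq:paired}, some pair of signals has both $Q(t_1,t_2)>0$ and $\Phi(t_1,t_2)>0$. Then $\Phi(\alpha,\beta)\ge\alpha(t_1)\beta(t_2)\Phi(t_1,t_2)>0$, and \eqref{eq:independent} gives $\delta>0$.

Suppose that sender $1$ has at most $n$ signals; the other case is analogous. Summing over the support of $Q$ and using $Q(t_1,t_2)\le\beta(t_2)$,
\[
\sum\frac{Q(t_1,t_2)^2}{\alpha(t_1)\beta(t_2)}\le\sum\frac{Q(t_1,t_2)}{\alpha(t_1)}\le n.
\]
By \eqref{eq:paired}, the Cauchy--Schwarz inequality and \eqref{eq:independent},
\[
\frac{(1-6\delta)^2}{4}\le n\sum\alpha(t_1)\beta(t_2)\Phi(t_1,t_2)^2\le n\,\Phi(\alpha,\beta)\le6n\delta.
\]
Hence $1-12\delta\le24n\delta$, as claimed.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

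With two senders and binary actions, giving both senders the same information is a real restriction. Under the conditions of Theorem~\ref{thm:improve}, it is optimal for the receiver only when it already gives her the full-information utility. For identical senders, private filters relax the single constraint that common filters impose by at most $c^2/(4C)$, and the constant $1/4$ is optimal.

Two questions remain open. First, we have not determined the largest loss for a fixed ratio $c/C$. For $c=C$ we know only that its supremum lies between $c/6$ and $c/4$. Second, although optimal private filters need not exist, it may still be possible to compute one that is within $\delta$ of $\Vp$ in time polynomial in the size of the game and $\log(1/\delta)$.

\end{document}
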